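\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{When Threshold Policies Are Optimal for Assigning Jobs\\
to a Semi-Markov Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a sampler that tells a server when a machine is free. The
server answers each report with a job, which is dropped if the machine
has become busy in the meantime. The goal is to minimize a nondecreasing
penalty on the age of incorrect information plus a penalty on dropped
jobs. For a symmetric two-state Markov machine, a linear penalty and an
error-free channel, Banerjee and Ulukus showed that a threshold policy
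is optimal and bounded its threshold. We allow independent free periods
with any common distribution of finite mean and unbounded support,
general job lengths, and a one-slot channel with independent erasures.
We prove that threshold policies are optimal for all penalties, job
lengths and erasure probabilities if and only if the free-period
distribution satisfies an explicit convexity condition. All log-convex
distributions satisfy it. Under this condition, a monotone index gives
the optimal threshold exactly. If the hazard rate is only nonincreasing,
the best threshold policy is within a factor $e/(e-1)$ of optimal.
Without this assumption, no constant factor is possible. For the
original Markov machine, we obtain the threshold in closed form and show
that it is monotone in the transition probability on all of $(0,1)$.
\end{abstract}

\section{Introduction}
The age of incorrect information \cite{aoii} measures how long a monitor
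has held a wrong estimate of a source. Threshold policies for this
metric have been studied with general penalties and erasures
\cite{enabler}, with random delays \cite{chen,dual}, and with multi-state
sources \cite{multi,harq}. In all of these works, the source is Markov
and the sampler observes its state.

Banerjee and Ulukus \cite{BU} applied the metric to job assignment.
Their machine switches between a free state and an internally busy state
with probability $q$ in each slot. A sample that reports a free machine
makes a server submit a job one slot later, and a penalty $p$ is paid if
the machine is then busy. For a linear age penalty and an error-free
channel, they show that a threshold policy is optimal
\cite[Thm.~1]{BU}. They find the threshold by a search between two
bounds \cite[Thms.~2--4]{BU}, whose ratio tends to $1/q$ as $p$ grows.
They also show that it is nondecreasing in $q$ for $q\geq 1/2$
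\cite[Thm.~8]{BU}. Related works treat several machines \cite{several},
the timing of submissions \cite{revenue}, and job queues \cite{queues};
see \cite{survey} for a survey.

A two-state Markov machine has geometric free periods. Measured
availability periods, however, are fitted much better by
hyperexponential and Weibull distributions than by a memoryless one
\cite{nurmi}. This matters for the structure of the problem. With
geometric free periods, the risk of a drop is the same at every age and
the value function increases with the age, which yields a threshold.
Otherwise, an older free period may be more expensive to hold but safer
to use, and this argument is no longer available.

In this paper, we determine exactly which free-period distributions of
finite mean and unbounded support preserve the threshold structure.
Suppose that a job is always triggered at age $n$, and plot the dropped
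jobs against the accepted jobs, both per free slot, as $n$ varies. We
show that threshold policies are optimal for all nondecreasing
penalties, job lengths and erasure probabilities if and only if this
curve is convex (Theorems~\ref{th:main} and~\ref{th:converse}). In that
case, it is optimal to sample at age $v$ exactly when $p\leq I(v)$, for
an explicit nondecreasing index $I$. The condition holds for all
mixtures of geometric distributions, including heavy-tailed ones. Under
the weaker assumption of a nonincreasing hazard rate, thresholds lose at
most a factor $1/(1-\eps e^{-\eps})$, where $\eps$ is the erasure
probability. In general, the loss is unbounded
(Theorem~\ref{th:approx}). Finally, for the model of \cite{BU}, we
replace the two bounds by a formula and remove the restriction
$q\geq 1/2$ (Theorem~\ref{th:markov}).

Some of our tools come from maintenance theory. Subtracting a multiple
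of the cycle length from the cycle cost is standard there \cite{aven},
as are plots based on the total time on test \cite{bergman}. The closest
work is by Dekker and Dijkstra \cite{dekker}, who replace a component at
Poisson opportunities, give conditions for an optimal control limit, and
describe it by looking one opportunity ahead. Our index is a look-ahead
rule of that kind, with the unerased slots as the opportunities. Their
model has no counterpart of the drop penalty. To our knowledge, the
convexity condition, its necessity and the approximation bound are new.
The last step in the proof of that bound adapts the random
$\alpha$-point technique of \cite{chekuri}.

\section{System Model and Problem Formulation}
Time is slotted, and the machine alternates between free and busy
periods, starting with a free one. Unless it receives a job from the
server, a free machine starts an internal job after $F\geq1$ slots. We
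assume throughout that $F$ has finite mean and unbounded support, and we
write
\begin{align}
G_n=\PP(F>n),\qquad D_n=\PP(F=n),\qquad h_n=\frac{D_n}{G_{n-1}},\qquad
T_n=\E[\min\{F,n\}]=\sum_{i=1}^{n}G_{i-1}.
\end{align}
Here $h_n$ is the hazard rate. Internal jobs and server jobs have
positive integer lengths, with arbitrary distributions of finite means
$b$ and $b_1$, respectively. After either kind of job, a new free period
begins with a fresh copy of $F$. All these lengths are independent.

The sampler sees whether the machine is free. As in \cite{BU}, it may
sample only in free slots, and the server always has a job waiting. Each
sample is erased independently with probability $\eps\in[0,1)$, and we
let $\rho=1-\eps$. A sample that is not erased arrives at the end of the
slot. The server then submits a job and resets its estimate to busy.
Thus, the age of incorrect information $v(t)$ equals $n$ in the $n$th
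slot of a free period, and it is $0$ in busy slots. A job triggered at
age $n$ is accepted if $F>n$ and dropped if $F=n$.

Let $P(t)$ indicate a drop at time $t$, let $p\geq0$, and let $f$ be
nondecreasing with $f(0)=0$. We assume that
$\sum_{n\geq1}f(n)G_{n-1}\eps^{n-1}<\infty$, which says that sampling in
every free slot has finite cost. The problem is
\begin{align}\label{eq:problem}
g^*=\inf_{\pi}\limsup_{N\to\infty}\frac1N\sum_{t=1}^{N}
\E_\pi\big[f(v(t))+pP(t)\big],
\end{align}
where $\pi$ ranges over all causal, possibly randomized, policies. The
problem of \cite{BU} is the special case
\begin{align}\label{eq:special}
G_n=(1-q)^n,\qquad b=1/q,\qquad b_1=1/q_1,\qquad f(v)=Sv,\qquad \eps=0.
\end{align}
A \emph{stationary} policy samples exactly when $v(t)$ lies in a fixed
set of ages. It is a \emph{threshold} policy with threshold $n$ if this
set is $\{n,n+1,\ldots\}$. The threshold $n=\infty$ means never
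sampling.

\section{Optimal Policy}
We first reduce (\ref{eq:problem}) to a single cycle, that is, a free
period and the busy period after it. Let $\tau\in\{1,2,\ldots,\infty\}$
be the age at which the first unerased sample would be taken if no
internal job ever started. Given $\tau=n$, the expected age penalty,
cost and length of the cycle are
\begin{align}
A_n=\sum_{i=1}^{n}f(i)G_{i-1},\qquad C_n=A_n+pD_n,\qquad
L_n=T_n+b(1-G_n)+b_1G_n.
\end{align}
At $n=\infty$ we use the limits, where $A_\infty$ may be infinite. We
call $\tau$ \emph{admissible} if $\PP(\tau=n)\leq\rho\,\PP(\tau\geq n)$
for all finite $n$, and we put $g(\tau)=\E[C_\tau]/\E[L_\tau]$.

The threshold $n$ gives the variable $\tau_n$ with
$\PP(\tau_n=n+k)=\rho\eps^k$ for $k\geq0$. Every admissible
$\tau\geq n$ is stochastically at least as large as $\tau_n$. For a
sequence $X$, we write $\bar X_n=\E[X_{\tau_n}]$, so that
\begin{align}\label{eq:bar}
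\bar X_n=\rho X_n+\eps\bar X_{n+1}.
\end{align}
We also write $g_n=\bar C_n/\bar L_n$. This is finite for finite $n$,
and it tends to $g_\infty=C_\infty/L_\infty$.

\begin{lemma}\label{lem:cycle}
A stationary policy has average cost $g(\tau)$. Moreover, $g^*$ is the
infimum of $g(\tau)$ over admissible $\tau$, and also the infimum over
stationary policies.
\end{lemma}

\begin{proof}
The first claim is the renewal reward theorem. Any admissible $\tau$ is
obtained by including each age $n$ in the sampling set independently,
with probability $\PP(\tau=n\mid\tau\geq n)/\rho$. Hence $\E[C_\tau]$
and $\E[L_\tau]$ are averages over stationary policies, and the two
infima have a common value $\gamma\geq g^*$.

For the reverse inequality, we may assume $\gamma>0$. Fix
$0\leq g<\gamma$. The admissible laws form a weakly compact set of laws
on the compact space $\{1,2,\ldots,\infty\}$. The subsets on which
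\begin{align}\label{eq:truncate}
\E\big[A_{\min\{\tau,K\}}+pD_\tau-gL_\tau\big]>0
\end{align}
are open and increase with $K$. By monotone convergence, they cover this
compact set. Thus, a single $K$ satisfies (\ref{eq:truncate}) for all
admissible $\tau$.

Now take any policy, and charge it only for drops and for ages up to
$K$. Given the history before a cycle, the $\tau$ of that cycle is
admissible and independent of its $F$ and its job lengths. By
(\ref{eq:truncate}), the conditional expected charge of the cycle is at
least $g$ times its conditional expected length. We sum this over the
cycles that start by time $N$, noting that the earlier history
determines whether a cycle is among them. Their total length is at least
$N$, and at most $Kf(K)+p$ of their charge is paid after time $N$. The
expected cost up to $N$ is therefore at least $gN-Kf(K)-p$, which gives
$g^*\geq g$.
\end{proof}

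Next, we introduce the condition on the machine. If $\tau=n$ in every
cycle, the numbers of accepted and dropped jobs per free slot are
\begin{align}
x_n=\frac{G_n}{T_n},\qquad y_n=\frac{D_n}{T_n}.
\end{align}
The sequence $x_n$ decreases strictly to $0$. We call a sequence
$(z_n)_{n\geq1}$ \emph{$x$-convex} if the piecewise linear function
through the points $(x_n,z_n)$ is convex. Equivalently, the slopes
$(z_n-z_{n+1})/(x_n-x_{n+1})$ are nonincreasing in $n$. We call the
machine \emph{convex} if $y_n$ is $x$-convex, that is, if
\begin{align}\label{eq:convex}
\sigma_n=\frac{D_nT_{n+1}-D_{n+1}T_n}{G_nT_{n+1}-G_{n+1}T_n}
\quad\text{is nonincreasing in } n\geq1.
\end{align}
This condition involves only the distribution of $F$. The next lemma
shows that the age penalty and the cycle length also behave well in the
coordinate $x$.

\begin{lemma}\label{lem:shape}
If $h_n$ is nonincreasing, then $-1/T_n$, $A_n/T_n$ and $-L_n/T_n$ are
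$x$-convex.
\end{lemma}

\begin{proof}
Let $u_n=1/T_n$. From $T_{n+1}=T_n+G_n$ and $G_{n+1}=(1-h_{n+1})G_n$, we
get
\begin{align}
\frac{u_n-u_{n+1}}{x_n-x_{n+1}}=\frac{1}{G_n+h_{n+1}T_n}.
\end{align}
When $n$ increases by one, the denominator on the right changes by
$(h_{n+2}-h_{n+1})T_{n+1}\leq0$. Hence $-u_n$ is $x$-convex. With
$T_0=0$, we have
\begin{align}
\frac{A_n}{T_n}=\sum_{k\geq0}\big(f(k+1)-f(k)\big)(1-T_ku_n)^+,\qquad
-\frac{L_n}{T_n}=-1-bu_n+(b-b_1)x_n.
\end{align}
Convexity is preserved by positive parts, nonnegative combinations and
the addition of affine functions. This proves the other two claims.
\end{proof}

We now place convex machines between two familiar classes. Recall that
$D_n$ is log-convex if $D_n^2\leq D_{n-1}D_{n+1}$ for all $n\geq2$.

\begin{lemma}\label{lem:classes}
If the machine is convex, then $h_n$ is nonincreasing. If $D_n$ is
log-convex, then the machine is convex.
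\end{lemma}

\begin{proof}
The points $(x_n,y_n)$ tend to the origin. If they lie on a convex
curve, then $y_n/x_n=h_n/(1-h_n)$ is nonincreasing in $n$, and so is
$h_n$.

Now let $D_n$ be log-convex. Since the support is unbounded, all $D_n$
are positive. Then $1/h_n=\sum_{k\geq0}D_{n+k}/D_n$ is nondecreasing, so
Lemma~\ref{lem:shape} applies. The slopes
\begin{align}\label{eq:kappa}
\kappa_n=\frac{D_n-D_{n+1}}{G_n-G_{n+1}}=\frac{D_n}{D_{n+1}}-1
\end{align}
are nonincreasing, and they are nonnegative because $D_n\to0$. Let
$\kappa_\infty$ be their limit. Summing
$D_n=\sum_{m\geq n}\kappa_m(G_m-G_{m+1})$ by parts and dividing by $T_n$
gives
\begin{align}\label{eq:parts}
y_n=\kappa_\infty x_n+\sum_{k\geq1}(\kappa_k-\kappa_{k+1})
\Big(x_n-\frac{G_{k+1}}{T_n}\Big)^+.
\end{align}
Every term is $x$-convex by Lemma~\ref{lem:shape}.
\end{proof}

\begin{remark}
By the Cauchy--Schwarz inequality, every mixture of geometric
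distributions is log-convex. This includes the completely monotone tails
$G_n=(1+n)^{-\gamma}$ with $\gamma>1$, and $G_n=e^{-\lambda n^\gamma}$
with $\lambda>0$ and $0<\gamma\leq1$. It also includes the free periods
of a finite irreducible reversible Markov chain with holding
probabilities at least $1/2$, if a single busy state $z$ is adjacent to
the free states (cf.~\cite{keilson}). Indeed, let $Q$ be the transition
matrix restricted to the free states, and let $w$ be the vector of
transition probabilities into $z$. Then $D_n$ is proportional to
$\langle w,Q^{n-1}w\rangle$ in the stationary inner product, for which
$Q$ is self-adjoint and positive semidefinite.
\end{remark}

The next lemma takes the place of monotonicity of the value function. It
lets us compare a threshold with all policies by looking only at its two
neighbors.

\begin{lemma}\label{lem:verify}
Let $\Phi_n=A_n+R_n$, where $R_n$ has a finite limit $R_\infty$, and
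suppose that $\Phi_n/T_n$ is $x$-convex.
\begin{enumerate}
\item[(a)] If $k<l$ and $\Phi_k\leq0\leq\Phi_l$, then
$\Phi_l\leq\Phi_{l+1}\leq\cdots$. If also $\Phi_k<0$, then $\Phi_m>0$
for all $m>l$.
\item[(b)] Suppose that $\bar\Phi_n=0\leq\bar\Phi_{n+1}$, and that
either $n=1$ or $\Phi_{n-1}\geq0$. Then $\E[\Phi_\tau]\geq0$ for every
admissible $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $z_m=\Phi_m/T_m$. Since $z_k\leq z_l$, some $m\in[k,l)$ has
$z_m\leq z_{m+1}$. By $x$-convexity, the same holds for all later $m$.
If $\Phi_k<0$, the argument gives strict inequalities. The claims follow
because $z_l\geq0$ and $T_m$ is increasing.

(b) From (\ref{eq:bar}), we have $\Phi_n\leq0$. If $\Phi_m<0$ for some
$m<n-1$, then part (a) with the pair $(m,n-1)$ gives $\Phi_n>0$, a
contradiction. Thus,
\begin{align}\label{eq:before}
\Phi_m\geq0,\qquad m<n.
\end{align}
Next, we show by induction that
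\begin{align}\label{eq:after}
\bar\Phi_{m+1}\geq\max\{\Phi_m,0\},\qquad m\geq n.
\end{align}
This holds for $m=n$. Let $m>n$, so that $\bar\Phi_m\geq0$ by the
induction hypothesis. If $\Phi_m\geq0$, then part (a) with the pair
$(n,m)$ gives $\bar\Phi_{m+1}\geq\Phi_m$. If $\Phi_m<0$, then
(\ref{eq:bar}) gives $\eps\bar\Phi_{m+1}>0$. This proves
(\ref{eq:after}).

Put $w_m=\PP(\tau=m)$ and $s_m=\PP(\tau\geq m)$. For $m\geq n$,
admissibility, (\ref{eq:bar}) and (\ref{eq:after}) give
\begin{align}
w_m\Phi_m+s_{m+1}\bar\Phi_{m+1}-s_m\bar\Phi_m
=(\rho s_m-w_m)(\bar\Phi_{m+1}-\Phi_m)\geq0.
\end{align}
Summing over $n\leq m<M$, and using $\bar\Phi_n=0$ and
(\ref{eq:before}), we obtain
\begin{align}
\E[\Phi_\tau;\tau<M]+s_M\bar\Phi_M\geq0.
\end{align}
Given $\tau\geq M$, the variable $\tau$ is stochastically at least
$\tau_M$. Since $A$ is nondecreasing,
$\E[A_\tau;\tau\geq M]\geq s_M\bar A_M$. Therefore,
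$\E[\Phi_\tau]\geq\E[R_\tau;\tau\geq M]-s_M\bar R_M$. The right side
tends to $0$ as $M\to\infty$, because $R$ converges.
\end{proof}

We can now solve the problem for convex machines. Define the index
\begin{align}\label{eq:index}
I(n)=\frac{\bar A_{n+1}L_n-A_n\bar L_{n+1}}
{D_n\bar L_{n+1}-\bar D_{n+1}L_n},\qquad n\geq1,
\end{align}
which does not depend on $p$.

\begin{theorem}\label{th:main}
Suppose that the machine is convex. Then $I$ is well defined,
nonnegative and nondecreasing. The policy that samples at age $v\geq1$
if and only if $p\leq I(v)$ is optimal for (\ref{eq:problem}). Its
threshold,
\begin{align}
v_{th}^*=\min\{n\geq1:\ p\leq I(n)\},\qquad\min\emptyset=\infty,
\end{align}
is the smallest optimal threshold.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:classes}, $h_n$ is nonincreasing, and it is positive
since $G_n\to0$. Hence $D_n/G_n$ is positive and nonincreasing. Also,
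$L_n/G_n=b_1-b+(T_n+b)/G_n$ is strictly increasing. Thus, $D_n/L_n$ is
strictly decreasing, and the denominator in (\ref{eq:index}) is
positive.

The ratios $A_n/T_n$ and $(1-G_n)/T_n$ are the averages of $f(i)$ and
$h_i$ over $i\leq n$, with weights $G_{i-1}$. The first is therefore
nondecreasing, and the second is nonincreasing. It follows that
$L_n/T_n$ is nonincreasing and $A_n/L_n$ is nondecreasing. Hence
$I(n)\geq0$.

Rearranging (\ref{eq:index}) and then using (\ref{eq:bar}), we find
\begin{align}\label{eq:equiv}
p\leq I(n)\iff C_n/L_n\leq g_{n+1}\iff g_n\leq g_{n+1}.
\end{align}
For every $g\geq0$, the sequence $(C_n-gL_n)/T_n$ is $x$-convex, by
Lemma~\ref{lem:shape} and the convexity of the machine. Thus,
Lemma~\ref{lem:verify} applies to $\Phi=C-gL$.

To prove monotonicity, suppose that $p\leq I(n)$ and take $g=g_{n+1}$.
Then $\Phi_n\leq0=\bar\Phi_{n+1}$. We get $\bar\Phi_{n+2}\geq0$ from
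Lemma~\ref{lem:verify}(a) if $\Phi_{n+1}\geq0$, and from (\ref{eq:bar})
otherwise. So $g_{n+1}\leq g_{n+2}$, that is, $p\leq I(n+1)$. Applying
this with $p=I(n)$ gives $I(n)\leq I(n+1)$.

To prove optimality, first suppose that $n=v_{th}^*$ is finite, and take
$g=g_n$. By (\ref{eq:equiv}), we have
$\bar\Phi_n=0\leq\bar\Phi_{n+1}$, and $\Phi_{n-1}>0$ if $n>1$.
Lemma~\ref{lem:verify}(b) gives $g(\tau)\geq g_n$ for every admissible
$\tau$, so $g^*=g_n$ by Lemma~\ref{lem:cycle}. Smaller thresholds are
worse, since $g_1>\cdots>g_n$.

If $v_{th}^*=\infty$, then $g_n$ decreases strictly to $g_\infty$, and
$C_n/L_n>g_{n+1}>g_\infty$ for every finite $n$. Hence
$g(\tau)\geq g_\infty$ for every $\tau$, and never sampling is optimal.
\end{proof}

For log-convex machines, the same argument handles longer delays.

\begin{corollary}\label{cor:delay}
Let $D_n$ be log-convex. Suppose that a sample may be sent in every free
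slot, and that unerased samples take $d\geq1$ slots to arrive. Suppose
also that internal jobs last at least $d$ slots, and that the server
acts only on the first sample it receives from each free period. Then
Theorem~\ref{th:main} holds with $G_n,T_n,A_n,L_n$ replaced by their
values at $n+d-1$, and with $D_n$ replaced by $G_{n-1}-G_{n+d-1}$.
\end{corollary}

\begin{proof}
Given $\tau=n$, a job is accepted if $F\geq n+d$. If $n\leq F<n+d$, the
job arrives during the internal job and is dropped. This gives the
stated cycle quantities, and Lemma~\ref{lem:cycle} holds for them with
the same proof. Shifting the index preserves the conclusions of
Lemma~\ref{lem:shape} and the monotonicity of $A_n/L_n$ and $L_n/G_n$.
The slopes in (\ref{eq:kappa}) become $D_n/D_{n+d}-1$, which are again
nonnegative and nonincreasing. By (\ref{eq:parts}), the new $y_n$ is
$x$-convex. It tends to $0$, so the new $y_n/x_n$ is nonincreasing, and
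it is positive. The proofs of Lemma~\ref{lem:verify} and
Theorem~\ref{th:main} use only these properties.
\end{proof}

We return to the one-slot channel. When $\eps=0$, only the first
sampling age matters, so every stationary policy acts as a threshold
policy. The next theorem shows that, with erasures, condition
(\ref{eq:convex}) cannot be weakened.

\begin{theorem}\label{th:converse}
Suppose that the machine is not convex, and let $f(v)=1$ for $v\geq1$.
For every $b$, there exist $p>0$ and $b_1$ such that no threshold policy
is optimal for any sufficiently small $\eps>0$. Consequently, an optimal
threshold policy exists for all $f,p,b,b_1,\eps$ if and only if the
machine is convex.
\end{theorem}

\begin{proof}
Consider the lower boundary of the convex hull of the points
$(x_n,y_n)$, including $(x_\infty,y_\infty)=(0,0)$. Since the machine is
not convex, some point $l$ lies strictly above this boundary. The
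maximal boundary segment below it joins two points $k$ and $m$, with
$k<l<m\leq\infty$. Let $s_0$ be its slope, and define
\begin{align}
e_n=y_n-y_k-s(x_n-x_k).
\end{align}
Only finitely many points have $n<k$, and they lie strictly above the
line through the segment. Hence, for $s$ slightly larger than $s_0$, we
have $e_n>0$ for all $n\neq k$, including $n=\infty$. As
$s\downarrow s_0$, the value $e_m$ tends to $0$, while $e_l$ has a
positive limit. We can therefore fix such an $s$ with $T_me_m<T_le_l$.
If $m=\infty$, we replace it by a large finite index, which preserves
this inequality.

Take $p=1/e_\infty$. Since $C_n=T_n+pD_n$ and $e_k=0$, we have
\begin{align}
pT_ne_n=C_n-psG_n=C_n-\frac{C_k}{G_k}G_n.
\end{align}
This sequence has a positive limit, so it is bounded away from $0$ on
$n\neq k$. As $b_1\to\infty$, the ratio $L_n/L_k$ tends to $G_n/G_k$
uniformly in $n$. Thus, we can fix $b_1$ so large that
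$\Psi_n=C_n-(C_k/L_k)L_n$ satisfies
\begin{align}\label{eq:psi}
\inf_{n\neq k}\Psi_n>0=\Psi_k,\qquad\Psi_m<\Psi_l.
\end{align}

Now let $\eps\to0$. The sequences $C$ and $L$ are bounded and $L\geq1$,
so $g_n\to C_n/L_n$ uniformly in $n$. By (\ref{eq:psi}), $k$ is the best
threshold for all small $\eps$. Put $\Phi=C-g_kL$, so that
$\bar\Phi_k=0$ and $\bar\Phi_n\to\Psi_n$. The stationary policy with
sampling set $\{k,\ldots,l-1\}\cup\{m,m+1,\ldots\}$ satisfies
\begin{align}
\E[\Phi_\tau]=\bar\Phi_k+\eps^{l-k}(\bar\Phi_m-\bar\Phi_l)<0
\end{align}
for all small $\eps>0$. Its cost is below $g_k$, and hence below the
cost of every threshold policy. The last claim follows by combining this
with Theorem~\ref{th:main}.
\end{proof}

It remains to ask how much a threshold policy can lose on a machine that
is not convex. Let $g_{th}=\inf_{n\leq\infty}g_n$, and define
\begin{align}
\alpha(\tau)=\frac{\E[A_\tau]}{\E[L_\tau]},\qquad
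\mu(\tau)=\frac{\E[G_\tau]}{\E[L_\tau]},\qquad
\theta_n=\frac{D_n}{G_n}.
\end{align}
Here $\alpha$ is the average age penalty, and $\mu$ is the rate of
accepted jobs. Since $1/\mu(\tau)=b_1-b+(\E[T_\tau]+b)/\E[G_\tau]$, the
rates $\mu_n=\mu(\tau_n)$ decrease strictly to $0$. For the same reason,
every admissible $\tau\geq m$ has $\mu(\tau)\leq\mu_m$. The next lemma
compares a policy with thresholds that accept jobs at the same rate.

\begin{lemma}\label{lem:match}
Let $h_n$ be nonincreasing, and let $\tau$ be admissible with
$0<\mu(\tau)\leq\mu_m$. Then
$g_{th}\leq\alpha(\tau)+p\,\mu(\tau)\theta_m$.
\end{lemma}

\begin{proof}
Choose $n\geq m$ with $\mu_{n+1}<\mu(\tau)\leq\mu_n$. By continuity,
some mixture $\tau'$ of $\tau_n$ and $\tau_{n+1}$ has
$\mu(\tau')=\mu(\tau)$. Let $\Phi=A-gL+\lambda G$, where
\begin{align}
g=\frac{\bar A_{n+1}/\bar G_{n+1}-\bar A_n/\bar G_n}
{1/\mu_{n+1}-1/\mu_n}\geq0,\qquad
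\lambda=\frac{g}{\mu_n}-\frac{\bar A_n}{\bar G_n}.
\end{align}
These choices give $\bar\Phi_n=\bar\Phi_{n+1}=0$, and hence $\Phi_n=0$.
The sequence $\Phi/T$ is $x$-convex by Lemma~\ref{lem:shape}. If $n>1$
and $\Phi_{n-1}<0$, then Lemma~\ref{lem:verify}(a) gives
$\bar\Phi_{n+1}>0$, a contradiction. Thus, Lemma~\ref{lem:verify}(b)
applies, and $\E[\Phi_\tau]\geq0=\E[\Phi_{\tau'}]$. This means that
\begin{align}
\alpha(\tau)\geq g-\lambda\mu(\tau)=\alpha(\tau').
\end{align}
Since $\tau'\geq m$ and $\theta$ is nonincreasing, we have
$\E[D_{\tau'}]\leq\theta_m\E[G_{\tau'}]$. Therefore,
$g(\tau')\leq\alpha(\tau)+p\,\mu(\tau)\theta_m$. Finally, $g(\tau')$ is
a weighted average of $g_n$ and $g_{n+1}$, so it is at least $g_{th}$.
\end{proof}

\begin{theorem}\label{th:approx}
If $h_n$ is nonincreasing, then
\begin{align}\label{eq:ratio}
g_{th}\leq\frac{g^*}{1-\eps e^{-\eps}}\leq\frac{e}{e-1}\,g^*.
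\end{align}
Without this assumption, $g_{th}/g^*$ can be arbitrarily large for each
fixed $\eps\in(0,1)$, even with $f(v)=v$.
\end{theorem}

\begin{proof}
For $\eps=0$, Lemma~\ref{lem:cycle} gives $g_{th}=g^*$, so let $\eps>0$.
By the same lemma, it suffices to compare $g_{th}$ with a stationary
policy of finite cost and nonempty sampling set. Let $\tau,\alpha,\mu$
belong to this policy, and put
$\beta_m=\E[G_\tau;\tau\geq m]/\E[G_\tau]$. We claim that
\begin{align}\label{eq:quantile}
g_{th}\leq\frac{\alpha}{\beta_m}+p\mu\theta_m
\qquad\text{whenever }\beta_m>0.
\end{align}
If $\mu\leq\mu_m$, this follows from Lemma~\ref{lem:match}. Otherwise,
let $\tau'$ have the law of $\tau$ given $\tau\geq m$. It is admissible,
and $0<\mu(\tau')\leq\mu_m<\mu$. Moreover,
\begin{align}
\frac{\alpha(\tau')}{\mu(\tau')}
=\frac{\E[A_\tau;\tau\geq m]}{\E[G_\tau;\tau\geq m]}
\leq\frac{\alpha}{\mu\beta_m}.
\end{align}
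Hence $\alpha(\tau')\leq\alpha/\beta_m$, and Lemma~\ref{lem:match}
applied to $\tau'$ proves (\ref{eq:quantile}).

For $\xi\in(0,1]$, let $m(\xi)$ be the largest $m$ with
$\beta_m\geq\xi$. The value $m$ is taken on an interval of length
$\beta_m-\beta_{m+1}=\PP(\tau=m)G_m/\E[G_\tau]$. Thus,
\begin{align}
g(\tau)=\alpha+p\mu\int_0^1\theta_{m(\xi)}\,d\xi.
\end{align}
Let $k$ be the first sampling age. Then $\PP(\tau=k)=\rho$ and
$\E[G_\tau]\leq G_k$, so $\beta_k=1$ and $\beta_{k+1}\leq\eps$.
Consequently, $\beta_{m(\xi)}=1$ for $\xi>\eps$, while
$\beta_{m(\xi)}\geq\xi$ for all $\xi$. We integrate (\ref{eq:quantile})
with $m=m(\xi)$ over $[\xi_0,1]$, where $\xi_0=\eps e^{-\eps}$, and
obtain
\begin{align}
(1-\xi_0)g_{th}\leq\alpha\Big(\ln\frac{\eps}{\xi_0}+1-\eps\Big)
+p\mu\int_0^1\theta_{m(\xi)}\,d\xi=g(\tau).
\end{align}
Since $\eps e^{-\eps}\leq1/e$, this proves (\ref{eq:ratio}).

For the last claim, let $\PP(F=2k)=2^{-k}$ for $k\geq1$, and take
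$f(v)=v$, $b=1$ and $p=b_1$. Then $T_\infty=4$ and $A_\infty=14$. We
have $G_i=D_i$ for even $i$, and $G_i=2D_{i+1}$ for odd $i$. Every
threshold satisfies $\PP(\tau_n=i+1)\geq\eps\,\PP(\tau_n=i)$, so
$\bar G_n\leq3\bar D_n/\eps$. Hence, for all $n\leq\infty$,
\begin{align}
g_n\geq\frac{1+\eps b_1\bar G_n/3}{5+b_1\bar G_n}\geq\frac{\eps}{5}.
\end{align}
The policy that samples only at age $1$ never causes a drop, and its
cost is at most $14/(\rho b_1)$. Letting $b_1\to\infty$ completes the
proof.
\end{proof}

We do not know whether the constant in (\ref{eq:ratio}) is the best
possible. Our last theorem evaluates the index for the Markov machine of
\cite{BU}. We write $W_0$ for the principal branch of the Lambert
function.

\begin{theorem}\label{th:markov}
Consider the model (\ref{eq:special}), with $0<q<1$, $0<q_1\leq1$ and
$S,p>0$. Put $r=1-q$, $\ell=-\ln r$, $c=\frac1q-\frac1{2q_1}$ and
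$\eta=\frac{pq^2}{Sr}$. Then
\begin{align}
I(n)&=\frac Sq\sum_{k=0}^{n}r^{k+1}\Big(n-k+\frac1{2q_1}\Big),
\label{eq:sum}\\
v_{th}^*&=\max\Big\{1,\ \Big\lceil\eta+c
+\frac1\ell W_0\big(-c\,\ell\,r^{\eta+c}\big)\Big\rceil-1\Big\}.
\label{eq:closed}
\end{align}
Over this whole parameter range, $v_{th}^*$ is nondecreasing in $q$,
$q_1$ and $p$, and nonincreasing in $S$.
\end{theorem}

\begin{proof}
Here $y_n=(q/r)x_n$, so the machine is convex. We have $D_n=qr^{n-1}$,
$T_n=(1-r^n)/q$ and $L_n=2/q-2cr^n$. Expanding $\E[\min\{F,n+1\}]$ gives
$qA_n+S(n+1)r^n=ST_{n+1}$. Therefore,
\begin{align}
D_nL_{n+1}-D_{n+1}L_n&=2qr^{n-1},\\
A_{n+1}L_n-A_nL_{n+1}&=r^n\big(S(n+1)L_n-2cqA_n\big)
=2Sr^n\Big(\frac{n+1}{q}-cT_{n+1}\Big).
\end{align}
Since $\eps=0$, the index is the second expression divided by the first.
This gives (\ref{eq:sum}), because $\sum_{k=0}^nr^k=T_{n+1}$ and
$\sum_{k=0}^n(n-k)r^k=(n+1-T_{n+1})/q$. Each term of (\ref{eq:sum})
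decreases with $q$ and $q_1$ and increases with $S$. The monotonicity
claims now follow from Theorem~\ref{th:main}.

The same computation shows that $p\leq I(n)$ is equivalent to
$\omega(n+1)\geq\eta$, where $\omega(z)=z-c(1-r^z)$. The function
$\omega$ vanishes at $0$ and tends to infinity with $z$. It is
increasing if $c\leq0$, and convex if $c>0$. Hence $\omega(z)=\eta$ has
a unique positive root $z^*$, and a positive $z$ satisfies
$\omega(z)\geq\eta$ exactly when $z\geq z^*$. The substitution
$w=\ell(z-\eta-c)$ turns this equation into $we^w=-c\ell r^{\eta+c}$,
whose largest real root is given by $W_0$. This proves
(\ref{eq:closed}).
\end{proof}

The two bounds of \cite{BU} are estimates of the sum (\ref{eq:sum}). Its
first term gives $I(n)\geq Srn/q$, which is the sufficient condition of
\cite[Thm.~2]{BU}. Replacing $n-k$ by $n$ and extending the sum to
infinity gives $I(n)\leq\frac{Sr}{q^2}\big(n+\frac1{2q_1}\big)$, which
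is the necessary condition of \cite[Thm.~3]{BU}.

\section{Numerical Results}
We first take the Markov machine with $S=1$ and $q_1=0.3$. The following
table compares the bounds of \cite{BU} with the threshold from
Theorem~\ref{th:markov}.
\begin{center}
\begin{tabular}{cc|ccc}
$q$ & $p$ & lower bound & $v_{th}^*$ & upper bound\\\hline
$0.4$ & $20$ & $4$ & $6$ & $14$\\
$0.1$ & $10^3$ & $10$ & $18$ & $112$\\
$0.01$ & $10^4$ & $1$ & $13$ & $102$
\end{tabular}
\end{center}

Next, we take the log-convex machine with $D_1=3/4$ and $D_n=2^{-n-1}$
for $n\geq2$, together with $f(v)=v$, $b=b_1=2$ and $\eps=1/2$. Formula
(\ref{eq:index}) gives $I(1)=8/9$, $I(2)=16/3$ and $I(3)=51/7$. These
are the penalties $p$ beyond which the optimal threshold moves to $2$,
$3$ and $4$, respectively.

Finally, let $h_1=h_2=1/2$ and $h_n=1/4$ for $n\geq3$. The hazard rate
is nonincreasing, but $\sigma_1=1<11/5=\sigma_2$, so the machine is not
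convex. By Theorem~\ref{th:converse}, all threshold policies are
suboptimal on this machine for some parameters. By
Theorem~\ref{th:approx}, the best one is still within $10\%$ of optimal
whenever $\eps\leq0.1$.

\begin{thebibliography}{99}
\bibitem{aoii} A.~Maatouk, S.~Kriouile, M.~Assaad, and A.~Ephremides.
The age of incorrect information: A new performance metric for status
updates. \emph{IEEE/ACM Trans. Netw.}, 28(5):2215--2228, 2020.
\bibitem{enabler} A.~Maatouk, M.~Assaad, and A.~Ephremides. The age of
incorrect information: An enabler of semantics-empowered communication.
arXiv:2012.13214.
\bibitem{chen} Y.~Chen and A.~Ephremides. Minimizing age of incorrect
information over a channel with random delay. arXiv:2301.06150.
\bibitem{dual} I.~Cosandal, S.~Ulukus, and N.~Akar. Dual-regime
absorbing Markov chain theory in remote estimation: Age-minimizing push
policies. arXiv:2606.32010.
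\bibitem{multi} I.~Cosandal, N.~Akar, and S.~Ulukus. Multi-threshold
AoII-optimum sampling policies for CTMC information sources.
arXiv:2407.08592.
\bibitem{harq} K.~Bountrogiannis, A.~Ephremides, P.~Tsakalides, and
G.~Tzagkarakis. Minimizing the age of incorrect information of
discrete-time Markov sources with hybrid ARQ. arXiv:2603.28369.
\bibitem{BU} S.~Banerjee and S.~Ulukus. Tracking and assigning jobs to a
Markov machine. arXiv:2502.14783.
\bibitem{several} S.~Liyanaarachchi and S.~Ulukus. Optimum monitoring
and job assignment with multiple Markov machines. arXiv:2501.18572.
\bibitem{revenue} S.~Liyanaarachchi and S.~Ulukus. Age of estimates:
When to submit jobs to a Markov machine to maximize revenue.
arXiv:2507.22865.
\bibitem{queues} S.~Mitrolaris, S.~Banerjee, and S.~Ulukus. Age of job
completion minimization with stable queues. arXiv:2511.04630.
\bibitem{survey} S.~Liyanaarachchi and S.~Ulukus. Timeliness: A metric
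whose time has come. arXiv:2612.39811.
\bibitem{nurmi} D.~Nurmi, J.~Brevik, and R.~Wolski. Modeling machine
availability in enterprise and wide-area distributed computing
environments. In \emph{Euro-Par}, 2005.
\bibitem{aven} T.~Aven and B.~Bergman. Optimal replacement times: A
general set-up. \emph{J. Appl. Probab.}, 23:432--442, 1986.
\bibitem{bergman} B.~Bergman. On age replacement and the total time on
test concept. \emph{Scand. J. Statist.}, 6:161--168, 1979.
\bibitem{dekker} R.~Dekker and M.~C.~Dijkstra. Opportunity-based age
replacement: Exponentially distributed times between opportunities.
\emph{Naval Res. Logist.}, 39(2):175--190, 1992.
\bibitem{chekuri} C.~Chekuri, R.~Motwani, B.~Natarajan, and C.~Stein.
Approximation techniques for average completion time scheduling.
\emph{SIAM J. Comput.}, 31(1):146--166, 2001.
\bibitem{keilson} J.~Keilson. \emph{Markov Chain Models: Rarity and
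Exponentiality}. Springer, 1979.
\end{thebibliography}

\end{document}
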